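\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Baire}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gap}{\Gamma}
\newcommand{\WBm}{\mathrm{WB}_{\mathrm{meas}}}

\title{Null Measurability in VC Symmetrization via a Least Majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
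\maketitle

\begin{abstract}
Gupta recently showed that, for a Borel-parameterized concept class on a Polish domain, the bad event of the one-sided symmetrization argument is analytic and belongs to the completion of each finite Borel measure. That proof quotes Suslin's projection theorem and Choquet's capacitability theorem. We give a short proof of the full statement from basic measure theory. Witnesses for the event are coded by numbers in $(0,1]$, so that the invalid codes fill countably many half-open intervals. Among the measurable upper bounds for the valid codes, take one with the least integral. Almost everywhere it is zero or a valid code, since otherwise it could be lowered. Up to a null set, the bad event is therefore the set where this function is positive. The argument needs no capacity, no compactness, and no recursion along a tree.
\end{abstract}

\section{Introduction}

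The usual proof that a class of finite VC dimension is PAC learnable compares a training sample with an independent ghost sample \cite{VC,BEHW}. It bounds the probability that some hypothesis does much worse on the second sample than on the first. When the class is uncountable, one has to explain why this event has a probability at all.

Empirical process theory deals with the question through regularity conditions on the class or through outer probability \cite{Pollard,Dudley,VW}, and Krapp and Wirth have set out explicit measurability hypotheses for the learning-theoretic argument \cite{KW}. Gupta's \emph{Borel--analytic bridge} \cite[Theorem~3.1]{Gupta} states that a jointly measurable parameterization by a standard Borel space makes the event analytic and null-measurable. Its proof is brief because the difficulty sits in a quoted result, Lusin's theorem that analytic sets are universally measurable \cite{Lusin}. The bridge also implies Lusin's theorem (Section~\ref{sec:sep}), so a new proof has to be compared with the direct proofs of that theorem.

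The shortest of these that we know are of two kinds. Choquet's method approximates the set from within and ends with a compactness argument \cite{Choquet}, \cite[\S30]{Kechris}. Streamlined versions are due to Dellacherie, Bass, Lowther, and Theodorakopoulos \cite{Dellacherie,Bass,Lowther,Theo}. The Szpilrajn-Marczewski method attaches a measurable envelope to each node of an infinite tree and constructs a branch for almost every point \cite[\S29]{Kechris}.

Here a single minimization replaces these constructions. The route is
\begin{align*}
 \text{Borel witness set}
 &\Longrightarrow \text{invalid codes form half-open intervals}\\
 &\Longrightarrow \text{the least majorant $g$ is a.e.\ zero or a valid code}\\
 &\Longrightarrow \text{the bad event is $\{g>0\}$ up to a null set}.
\end{align*}

The ingredients have a long history. Coding by integer sequences goes back to Suslin \cite{Suslin}, and Lemma~\ref{lem:code} is the textbook argument \cite[\S\S7,\,14]{Kechris}, included so that no work is left to a citation. One-sided limits on the line appear in Sierpi\'nski's description of analytic sets as ranges of left-continuous functions \cite{Sierpinski}. Least measurable majorants are standard \cite[Lemma~1.2.1]{VW}. Choosing an extreme code is the idea of the Jankov--von Neumann selection theorem \cite[\S18]{Kechris}, where measurability of the choice is deduced from Lusin's theorem. Finally, Lemma~\ref{lem:ceiling} is a mirror image of a device we recall from the theory of stochastic processes, in which the entrance time of a right-closed random set is compared with the essential supremum of the measurable times preceding it. We have not traced its origin and do not claim it. Our observation is that, once codes are read as binary expansions, this elementary special case already covers every Borel projection. We have not found this proof in the literature.

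The paper provides:
\begin{enumerate}[label=(\arabic*)]
\item a self-contained proof of all parts of the bridge, under the original hypotheses;
\item a short deduction of Lusin's theorem from the bridge;
\item an almost everywhere Borel choice of a witnessing hypothesis, read off from the same function $g$.
\end{enumerate}
Item (1) is complete at the end of Section~\ref{sec:bridge}. The statements themselves are known, and our proof, unlike Gupta's, has not been checked in Lean.

\section{Setting and regularity notions}\label{sec:setting}

Write $\N=\{1,2,\ldots\}$. Let $\X$ be a Polish space with its Borel $\sigma$-algebra. For an integer $m\ge0$, the space of double samples is $\X^m\times\X^m$. Given $h,c:\X\to\{0,1\}$, the ghost gap at $p=(x_1,\ldots,x_m,x'_1,\ldots,x'_m)$ is
\[
 \Gap^c_h(p)=\frac1m\sum_{i=1}^m
 \bigl(\one[h(x'_i)\ne c(x'_i)]-\one[h(x_i)\ne c(x_i)]\bigr),
\]
with value $0$ if $m=0$. A set is \emph{null-measurable} for a measure $\nu$ if it lies between two measurable sets whose difference is $\nu$-null. Equivalently, it belongs to the completion of $\nu$.

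\begin{definition}[Gupta's event-level condition]
A class $\C\subseteq\{0,1\}^\X$ satisfies $\WBm$ if $\{p:\exists h\in\C\ \Gap^c_h(p)\ge\varepsilon/2\}$ is null-measurable for $\mu^{2m}$ whenever $\mu$ is a Borel probability measure on $\X$, $c$ is measurable, $m\ge0$, and $\varepsilon>0$.
\end{definition}

A \emph{standard Borel space} is a measurable space whose $\sigma$-algebra is generated by some Polish topology. A subset of a Polish space is \emph{analytic} if it is a continuous image of a Polish space, possibly the empty one. We write $\pi$ for the projection of a product onto its last factor.

Baire space $\Baire=\N^\N$ carries the product topology, which is Polish. The \emph{cylinders}, obtained by prescribing finitely many initial terms, form a countable base. Each number in $(0,1]$ has exactly one binary expansion with infinitely many ones, so
\begin{equation}\label{eq:binary}
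 t(u)=2^{-u_1}+2^{-u_1-u_2}+2^{-u_1-u_2-u_3}+\cdots
\end{equation}
defines a bijection $\Baire\to(0,1]$. \emph{It maps each cylinder onto an interval of the form $(a,b]$.} Indeed, prescribing $u_1,\ldots,u_k$ fixes the sum $a$ of the first $k$ terms, and the remainder $2^{-u_1-\cdots-u_k}\,t(u_{k+1},u_{k+2},\ldots)$ ranges over $(0,2^{-u_1-\cdots-u_k}]$.

\section{The Borel--analytic bridge}\label{sec:bridge}

For an evaluator $e:\Theta\times\X\to\{0,1\}$, put $e_\theta=e(\theta,\cdot)$. Given a target $c$, an integer $m\ge0$, and $\varepsilon\in\R$, the witness set and the bad event are
\[
 W=\{(\theta,p)\in\Theta\times(\X^m\times\X^m):\Gap^c_{e_\theta}(p)\ge\varepsilon/2\},
 \qquad E=\pi(W).
\]

\begin{theorem}[Borel--analytic bridge \cite{Gupta}]\label{thm:bridge}
Suppose that the domain $\X$ is Polish, the parameter space $\Theta$ is standard Borel, the evaluator $e$ is jointly measurable, and the target $c$ is measurable. Then, for all $m$ and $\varepsilon$:
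\begin{enumerate}[label=(\alph*)]
\item the witness set $W$ is Borel;
\item the bad event $E$ is analytic;
\item $E$ is null-measurable for each finite Borel measure $\nu$ on $\X^m\times\X^m$.
\end{enumerate}
In particular, $\WBm$ holds for the class $\{e_\theta:\theta\in\Theta\}$.
\end{theorem}

The proof uses two lemmas. The first contains all the measure theory.

\subsection{The least majorant}

\begin{lemma}[Deleting half-open intervals]\label{lem:ceiling}
Let $(Y,\mathcal A,\nu)$ be a finite measure space, and let
\[
 F=\bigl((0,1]\times Y\bigr)\setminus\bigcup_{n\in\N}\bigl((a_n,b_n]\times B_n\bigr),
 \qquad 0\le a_n<b_n\le1,\quad B_n\in\mathcal A.
\]
Then $\pi(F)$ is null-measurable for $\nu$.
\end{lemma}

\begin{proof}
Call a measurable function $g:Y\to[0,1]$ a \emph{majorant} if $t\le g(y)$ for all $(t,y)\in F$. The constant $1$ is a majorant, and so is the pointwise infimum of any sequence of majorants. The infimum of a minimizing sequence is thus a majorant $g$ with the least possible integral.

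Let $N_n=\{y\in B_n:a_n<g(y)\le b_n\}$. For $y\in N_n$, no $(t,y)\in F$ has $a_n<t\le g(y)$. Lowering $g$ to $a_n$ on $N_n$ therefore gives another majorant, which is strictly smaller on $N_n$. By minimality, $\nu(N_n)=0$.

If $g(y)>0$ and $y$ lies in no $N_n$, then $(g(y),y)$ lies in none of the deleted rectangles, so it belongs to $F$. Conversely, $g>0$ on $\pi(F)$ because $g$ is a majorant. Hence
\[
 \{g>0\}\setminus\bigcup_nN_n\ \subseteq\ \pi(F)\ \subseteq\ \{g>0\}.\qedhere
\]
\end{proof}

\subsection{Coding witnesses}

Say that a subset $A$ of a Polish space $Z$ is \emph{coded} by $F$ if $F\subseteq\Baire\times Z$ is closed and $A=\pi(F)$. By renumbering coordinates, we may use $\N\times\Baire$, $\Baire\times\Baire$, or $\Baire^\N$ in place of $\Baire$.

\begin{lemma}[Classical coding]\label{lem:code}
If $\Theta$ and $Y$ are Polish and $W\subseteq\Theta\times Y$ is Borel, then $\pi(W)$ is coded.
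\end{lemma}

\begin{proof}
We first code $W$. If sets $A_n\subseteq\Theta\times Y$ are coded by $F_n$, then
\begin{align*}
 z\in\textstyle\bigcup_nA_n&\iff\exists(n,u):\ (u,z)\in F_n,\\
 z\in\textstyle\bigcap_nA_n&\iff\exists(u^1,u^2,\ldots):\ (u^n,z)\in F_n\text{ for all }n.
\end{align*}
The conditions after the colons are closed, so the union and the intersection are coded. A closed set $A$ is coded by $\Baire\times A$, and an open set is a countable union of closed sets. The sets that are coded together with their complements thus form a $\sigma$-algebra containing the open sets. In particular, $W$ is coded by some $F_W$.

We now code the parameter. We may assume $\Theta\ne\varnothing$. Fix a compatible complete metric $d$ and a dense sequence $(q_k)$ in $\Theta$. On the closed set
\[
 D=\{v\in\Baire:d(q_{v_j},q_{v_{j+1}})\le2^{-j}\text{ for all }j\},
\]
put $\varphi(v)=\lim_jq_{v_j}$. This map is continuous, since $d(\varphi(v),q_{v_j})\le2^{1-j}$. It is onto $\Theta$, since for any $\theta$ we can choose $v_j$ with $d(q_{v_j},\theta)\le2^{-j-1}$. Therefore
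\begin{equation}\label{eq:code}
 y\in\pi(W)\iff\exists(u,v):\ v\in D\text{ and }(u,\varphi(v),y)\in F_W,
\end{equation}
and the condition after the colon is again closed.
\end{proof}

\subsection{Proof of the bridge}

\begin{proof}[Proof of Theorem~\ref{thm:bridge}]
Put $Y=\X^m\times\X^m$, and give $\Theta$ a Polish topology generating its $\sigma$-algebra. All the spaces involved are second countable, so their product $\sigma$-algebras are the Borel $\sigma$-algebras of the products.

(a) The loss $(\theta,x)\mapsto\one[e(\theta,x)\ne c(x)]$ is measurable. The gap is a finite linear combination of its compositions with coordinate maps, so its superlevel set $W$ is Borel.

(b) By Lemma~\ref{lem:code}, $E=\pi(F)$ for a closed set $F\subseteq\Baire\times Y$. Since $F$ is Polish and $\pi$ is continuous, $E$ is analytic.

(c) For each cylinder $I$, let $B_I$ be the largest open subset of $Y$ for which $I\times B_I$ misses $F$. The complement of $F$ is open, so it is the countable union $\bigcup_I(I\times B_I)$. Identify $\Baire$ with $(0,1]$ by \eqref{eq:binary}. This leaves $\pi(F)$ unchanged and turns each $I$ into an interval $(a_I,b_I]$. Lemma~\ref{lem:ceiling} now shows that $E$ is null-measurable.

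The condition $\WBm$ is the case $\nu=\mu^{2m}$ of (c).
\end{proof}

\begin{remark}[Relation to earlier proofs]
Both standard arguments start from Lemma~\ref{lem:code} or an equivalent representation, so we compare what follows it.

The capacitability proof first shows that outer measure is continuous along increasing unions. It then recursively chooses bounds $u_k\le n_k$ that lose little outer measure, uses compactness to identify the limiting set, and lets the loss tend to zero.

The envelope proof is the closest competitor. It has four steps:
\begin{enumerate}[label=(\roman*),nosep]
\item for every cylinder $I$, minimize measure to obtain an envelope of $\pi(F\cap(I\times Y))$, and intersect it with the closure of that set;
\item show that each envelope is covered, up to a null set, by those of the immediate subcylinders;
\item for each remaining point $y$ of the top envelope, recursively choose nested cylinders whose envelopes contain $y$;
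\item show by a limit argument that the resulting sequence $u$ satisfies $(u,y)\in F$.
\end{enumerate}
Lemma~\ref{lem:ceiling} performs the minimization of (i) once, for one function, and discards null sets as in (ii). Steps (iii) and (iv) disappear: the code is the number $g(y)$, and $(g(y),y)\in F$ by the definition of $F$. The only additional input is the binary expansion \eqref{eq:binary}.
\end{remark}

\section{The strength of the bridge}\label{sec:sep}

A small variation on the singleton class of \cite[\S4]{Gupta} shows that bad events are as complicated as arbitrary analytic sets.

\begin{proposition}[Analytic sets as sections]
Every analytic subset $A$ of a Polish space $Z$ is a section of a bad event covered by Theorem~\ref{thm:bridge}. Consequently, that theorem implies that $A$ is null-measurable for every finite Borel measure on $Z$.
\end{proposition}

\begin{proof}
Write $A=f(\Theta)$ with $\Theta$ Polish and $f$ continuous. Let $\X$ be $Z$ with an isolated point $*$ added. Take $e(\theta,x)=\one[x=f(\theta)]$, which is the indicator of a closed set, together with $c=0$ and $m=\varepsilon=1$. Then $E=\{(x,x'):x'\in A,\ x\ne x'\}$. So $A=j^{-1}(E)$ for the continuous map $j(z)=(*,z)$.

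Given a finite Borel measure $\mu$ on $Z$, apply (c) to its image $\nu$ under $j$. There are Borel sets $E_0\subseteq E\subseteq E_1$ with $\nu(E_1\setminus E_0)=0$. Their preimages enclose $A$ and differ by a $\mu$-null set.
\end{proof}

If $A$ is not Borel, then neither is $E$. This is the mechanism of Gupta's strict separation, and it shows that the exceptional null set in Lemma~\ref{lem:ceiling} cannot be removed.

\section{Consequence for the choice of witnesses}

Symmetrization arguments often speak of choosing a bad hypothesis for each bad sample. For double samples, the least majorant makes this choice measurably, without a separate selection theorem.

\begin{corollary}[Borel witnesses almost everywhere]
In Theorem~\ref{thm:bridge}(c), there are a Borel set $E_0\subseteq E$, with $E\setminus E_0$ null for $\nu$, and a Borel map $s:E_0\to\Theta$ such that $\Gap^c_{e_{s(p)}}(p)\ge\varepsilon/2$ for all $p\in E_0$.
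\end{corollary}

\begin{proof}
We may assume $\Theta\ne\varnothing$. Apply the proof of Lemma~\ref{lem:ceiling} to the code \eqref{eq:code}, and put $E_0=\{g>0\}\setminus\bigcup_nN_n$. The inverse of \eqref{eq:binary} is Borel, because cylinders correspond to intervals. For $p\in E_0$, the number $g(p)$ thus decodes to a pair $(u(p),v(p))$ that is Borel in $p$ and satisfies the condition in \eqref{eq:code}. Then $s(p)=\varphi(v(p))$ is Borel and $(s(p),p)\in W$.
\end{proof}

\section{Discussion and an open problem}

\paragraph{Other gaps and constructors.}
The form of the ghost gap enters only in part (a). The same proof therefore applies to absolute gaps and to any jointly measurable real-valued loss. The patching, interpolation, and amalgamation results of \cite[\S5]{Gupta} are applications of the bridge to new evaluators, so they too no longer depend on capacitability.

\paragraph{Measurable targets.}
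The hypothesis on $c$ cannot be dropped. Let $V\subseteq[0,1]$ be a set that is not Lebesgue measurable, and take $\C=\{0\}$, $c=\one_V$, and $m=\varepsilon=1$. The bad event is $V^c\times V$. If it were Lebesgue measurable, almost all its sections would be measurable. Its section at each point of $V^c$ is $V$, so $V^c$ would be null and $V$ measurable, a contradiction.

\paragraph{Formalization.}
The Lean development accompanying \cite{Gupta} proves a capacitability theorem in order to reach part (c). The present argument would replace that component by \eqref{eq:binary} and Lemma~\ref{lem:ceiling}.

\begin{openproblem}[Formal cost]
How much shorter does the formal proof of the bridge become after this replacement?
\end{openproblem}

\end{document}
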